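# Asymptotically optimal sparsity and inertia via controlled thresholds and local competition

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-thresholding locally competitive algorithm (HLCA) is a neural network whose codes were observed to be as sparse as those of Matching Pursuit and far more regular in time. We show that, with hysteresis and global control of its threshold, this network is asymptotically optimal in both respects.

Take $M$ random atoms in $\mathbb R^N$, with $M/N\to\infty$ and $\log M=o(N)$, and put $K_*=N/\log(M/N)$. For all but a vanishing fraction of stimuli in the unit ball, one downward sweep of the threshold brings the nonconvex energy within a factor $1+\varepsilon$ of its global minimum, in a time independent of $N$ and $M$.

Our main result concerns videos in the unit ball whose consecutive frames differ by at most $\delta$, coded to a small error $\rho$, with $\rho/\log(1/\rho)\le\delta\le1/4$. Using repeated sweeps, a stopping rule and a periodic reset, the network keeps at most $(1+\varepsilon)K_*\log(1/\rho)$ nodes active. It recruits on average at most $(1+\varepsilon)K_*\log(1+\delta/\rho)$ nodes per frame, where $\varepsilon\to0$ as $\rho\to0$. In the worst case over such videos, no deterministic causal coder with $M$ atoms, of which $o(N)$ are active, improves either leading constant.

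## 1 Introduction

Rozell, Johnson, Baraniuk and Olshausen (2008) asked how a population of neurons could maintain a sparse approximation of a changing stimulus. They proposed *locally competitive algorithms* (LCAs), in which thresholded leaky integrators inhibit one another. Their most striking findings concerned the hard-thresholding version, the HLCA. In simulations, its tradeoff between sparsity and error nearly coincided with that of Matching Pursuit (MP). On video it changed far fewer coefficient locations per frame. They called this property *inertia* and regarded it as bought with some loss of sparsity.

Both findings have lacked a quantitative theory. The HLCA descends a nonconvex energy, and convergence to a local minimum says little about the quality of the code. For video there was also no benchmark for how few coefficient changes a sparse coder can make, or for how much sparsity it must give up in return.

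We determine the best possible sparsity and inertia for highly overcomplete dictionaries at small error, and we show that local competition attains both together. We keep the nodes, the symmetric inhibition and the differential equation of the HLCA. We add hysteresis, which Rozell et al. suggested as a guard against rapid switching, and we let the common threshold vary in time. There are three main results.

1. **Any dictionary.** A sufficiently slow downward sweep of the threshold gives the $k^{-1/2}$ approximation guarantee of the orthogonal greedy algorithm (Theorem 2). MP does not have this guarantee.
2. **Fixed stimuli.** For highly overcomplete random dictionaries, a sweep of dimension-free duration attains the rate–distortion limit. For most stimuli it therefore comes within a factor $1+\varepsilon$ of the global minimum of the energy (Theorem 5). The hysteresis may be arbitrarily small.
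3. **Video.** For the same dictionaries, the network with strong hysteresis, a stopping rule and a periodic reset attains the optimal number of active nodes and the optimal average number of recruitments simultaneously, as the error tends to zero (Theorem 6 and Corollary 7).

In this limit, inertia costs no sparsity to first order.

## 2 Background and related work

### 2.1 Sparse approximation

A dictionary is an $N\times M$ matrix $\Phi$ with unit-norm columns $\phi_m$, called atoms. We write $\Phi_A$ for the columns in a set $A$. A stimulus $s$ and coefficients $a$ have residual $r=s-\Phi a$ and sparsity $k=\|a\|_0$. Unmarked norms are Euclidean and logarithms are natural. The HLCA energy at threshold $\lambda$ is

$$E=\tfrac12\|r\|^2+\tfrac12\lambda^2k. \tag{1}$$

A *$\delta$-video* is a sequence $s_1,s_2,\dots$ with $\|s_n\|\le1$ and $\|s_n-s_{n-1}\|\le\delta$. A *causal coder* outputs coefficients $a_n$ that are a deterministic function of $s_1,\dots,s_n$. Its *recruitments* at frame $n$ are the indices in the support of $a_n$ but not of $a_{n-1}$, with $a_0=0$. The total number of changing coefficients, as counted by Rozell et al., is twice the total number of recruitments minus the final sparsity.

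The *highly overcomplete regime* is the limit

$$N\to\infty,\qquad L=\log(M/N)\to\infty,\qquad \log M=o(N), \tag{2}$$

with the error $\rho$ and the step $\delta$ fixed. Throughout,

$$K_*=N/L,\qquad R=\log(1/\rho),\qquad B=\log(1+\delta/\rho).$$

### 2.2 Sparse coding by local competition

Balavoine et al. (2012) proved convergence results for a class of LCAs. For the soft threshold and dictionaries with a restricted isometry property, Balavoine et al. (2013, 2015) bounded the number of active nodes, the convergence rate and the error in tracking a sparse signal. Centorrino et al. (2024) analyzed related networks by contraction theory. Zhang et al. (2022) studied the convergence of spiking networks with nonconvex penalties. To our knowledge, no earlier result shows that an LCA attains the optimal $\ell^0$ sparsity for general stimuli, or the optimal number of support changes.

### 2.3 Other related work

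Rate–distortion bounds on sparse approximation are due to Fletcher et al. (2006) and Akçakaya and Tarokh (2008). Theorem 4(a) is a version of these bounds. Sequential greedy encoders attain such limits for fixed signals (Jeong and Kim, 2009; Venkataramanan et al., 2014). These encoders select one atom per step, and they do not address support changes.

Theorem 4(b) adapts the volume argument behind data-rate theorems in control (Nair et al., 2007). Dynamic compressed sensing usually assumes that a true support changes slowly (Vaswani and Zhan, 2016), whereas our stimuli need not be sparse. Mazumdar et al. (2014) raised the related question of update efficiency for lossy source codes.

Decreasing a threshold is a standard continuation device (for example, Jiao et al., 2015). Rebuilding a representation on several time scales is familiar from video key frames and dynamic data structures (Bentley and Saxe, 1980). Our contribution is to show that the recurrent dynamics carry out these operations with no first-order loss.

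## 3 Locally competitive algorithms with a controlled threshold

### 3.1 Architecture

Time is measured in membrane time constants. Node $m$ has a potential $u_m$ and is either active, with $a_m=u_m$, or inactive, with $a_m=0$. With $z=u-a$, the LCA equation is

$$\dot u=\Phi^\top s-u-(\Phi^\top\Phi-I)a=\Phi^\top r-z. \tag{3}$$

Fix $\beta\in(0,1)$. An inactive node is *recruited* when $|u_m|/\lambda$ reaches $1$. An active node is *released* when this ratio falls to $\beta$. The original HLCA corresponds to $\beta=1$ and constant $\lambda$. The network is *at rest* when $u=0$ and all nodes are inactive.

Simultaneous events are resolved one node at a time, in any order, with derivatives recomputed after each switch. A node on its switching boundary switches unless the right derivative of $|u_m|/\lambda$ points strictly back into its allowed range. We also allow $\lambda$ to jump upward. All active nodes with $|u_m|<\beta\lambda$ are then released together. Appendix A shows that solutions exist for all time, with finitely many switches in any bounded interval.

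A *sweep* consists of a *descent*, in which $\dot\lambda=-\kappa\lambda$, followed by a *hold*, in which $\lambda$ is constant. The stimulus is fixed during a sweep.

### 3.2 Sparse approximation by a threshold sweep

Let $p$ count the recruitments, and $J$ all switches, since the start of a sweep. Let $\dot a$ denote the derivative of $a$ between switches. Our analysis uses the potential

$$V=\frac{\|r\|^2}{\lambda^2}+\gamma k+(1-\zeta-\gamma)p,\qquad \beta^2+\zeta\le\gamma\le1-\zeta, \tag{4}$$

where $\zeta>0$ is small.

**Lemma 1.** *During a sweep with $\kappa\le\zeta/4$,*

$$dV\le\frac{2\kappa\|r\|^2-2\|\dot a\|^2}{\lambda^2}\,dt-\frac\zeta2\,dJ,\qquad d(\lambda^2V)\le-2\|\dot a\|^2dt, \tag{5}$$

*where $\kappa$ is read as $0$ during the hold.*

The only source term is proportional to $\kappa\|r\|^2$. When the network is near equilibrium, the residual is small and so is this term. When it is far from equilibrium, the dissipation outweighs the source.

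To state the first consequence, let $r_A$ be the least-squares residual of $s$ on the atoms in $A$, and put

$$f(x)=\max\{\|r_A\|:\ \|\Phi^\top r_A\|_\infty\le x\}.$$

This bounds the error of orthogonal MP when it is stopped as soon as all correlations are at most $x$.

**Theorem 2.** *Fix any dictionary, $s\ne0$, $\beta\in(0,1)$, $\varepsilon>0$, and $\lambda_0>\lambda_1>0$ with $\lambda_0\ge\|s\|$. Start from rest and sweep from $\lambda_0$ to $\lambda_1$. If $\kappa$ is small enough, depending on these data, then throughout the hold*

$$E\le(1+\varepsilon)\,\lambda_1^2\int_{\lambda_1}^\infty\frac{f(x)^2}{x^3}\,dx .$$

*The state converges, and the limiting error is at most $f(\lambda_1)$.*

The proof is in Appendix B. If $s=\Phi b$, then $\|r_A\|^2=\langle r_A,s\rangle$ gives $f(x)^2\le x\|b\|_1$. Hence $E\le(1+\varepsilon)\lambda_1\|b\|_1$. Since $E\ge\lambda_1\|r\|\sqrt k$, we obtain

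$$\|r\|\sqrt k\le(1+\varepsilon)\|b\|_1,\qquad \lim_{t\to\infty}\|r\|^2\le\lambda_1\|b\|_1 .$$

This is the classical guarantee for the orthogonal greedy algorithm (DeVore and Temlyakov, 1996). MP fails to have this rate in the worst case over dictionaries (Klusowski and Siegel, 2023).

### 3.3 Special case: Rich dictionaries

Call $\Phi$ *$K$-rich* if it has the following two properties.

- **(D1)** Every unit vector $x$ satisfies $|\langle\phi_m,x\rangle|\ge\sqrt{2/K}$ for at least $K$ indices $m$.
- **(D2)** $\|\Phi_A\|\le3$ whenever $|A|\le\lceil K\rceil$.

**Proposition 3.** *Fix $\varepsilon\in(0,1/2)$. In the regime (2), a dictionary of independent uniform unit vectors is $(1+\varepsilon)K_*$-rich with probability tending to one.*

The proof is in Appendix C. For a $K$-rich dictionary we describe the threshold by its *level*

$$\sigma=\lambda\sqrt{K/2}.$$

By (D1), a residual whose correlations are all at most $\lambda$ has norm at most $\sigma$.

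## 4 System properties

### 4.1 Limits for any coder

The following bounds hold for every sequence of dictionaries. They place no restriction on computation, memory or coefficient size.

**Theorem 4.** *Fix $\eta>0$ and work in the regime (2).*

*(a) Fix $C>0$. For all but a vanishing fraction of the unit ball, by volume, every $a$ with $\|a\|_0\le CK_*$ satisfies*
$$\|s-\Phi a\|\ge\exp(-\|a\|_0/K_*-\eta).$$

*(b) Fix $0<\rho\le1/6$ and $0<\delta\le1/4$, and let $k_N=o(N)$. Suppose a causal coder has error at most $\rho$ and sparsity at most $k_N$ on every frame of every $\delta$-video. If $N$ is large, then for every $n$ some $\delta$-video of $n$ frames forces at least*
$$nK_*\big(\log(1+\delta'/\rho)-\eta\big)$$
*recruitments, where $\delta'=\delta\sqrt{1-(\delta+3\rho)^2}$.*

The proof is in Appendix D. As $\rho\to0$, uniformly in $\delta\le1/4$,

$$\log(1+\delta'/\rho)\ge(1-O(1/R))\,B. \tag{6}$$

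For $\delta\le\sqrt\rho$ this follows from concavity of the logarithm. Otherwise it follows from $\delta'\ge\delta/2$ and $B\ge R/2$. The benchmarks are therefore $K_*R$ active nodes and $K_*B$ recruitments per frame.

### 4.2 Sparsity and representation error

**Theorem 5.** *Assume (D1). Let $\|s\|\le1$, $\rho,\beta\in(0,1)$ and $0<\zeta\le\min\{1/10,(1-\beta^2)/2\}$. Start from rest and sweep from level $1$ to level $\rho$ at rate $\kappa=\zeta^2/512$. The descent lasts $512R/\zeta^2$ time constants. Throughout the hold,*

$$E\le(1+3\zeta)\rho^2\big(R+\tfrac12\big),\qquad k\le(1+3\zeta)K\big(R+\tfrac12\big).$$

*There is a $T_0=O(\zeta^{-3}(1+R))$ such that $\|r\|^2$ averages at most $(1+\zeta)\rho^2$ over every interval of length $T_0$ in the hold. The limiting error is at most $\rho$.*

The proof is in Appendix E. Neither time scale involves $N$, $M$ or $K$, although the number of active nodes may grow without bound.

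Take $K=(1+\varepsilon)K_*$. By Theorem 4(a) with $C=R+\frac12$, for all but a vanishing fraction of stimuli, every coefficient vector satisfies

$$\frac{E}{\rho^2}=\frac{\|r\|^2}{2\rho^2}+\frac kK\ \ge\ \frac1{1+\varepsilon}\min_{y>0}\Big(\frac{y^2}{2\rho^2}+\log\frac1y-\eta\Big)=\frac{R+\frac12-\eta}{1+\varepsilon}.$$

With Proposition 3, this shows that the network comes arbitrarily close in ratio to the global minimum of (1). The same comparison holds against any other fixed dictionary of equal size.

The soft-thresholding LCA cannot do this with any dictionary. For $s\sim\mathcal N(0,I/N)$, its equilibrium $a$ solves the Lasso at a fixed penalty. The Lasso fit has degrees of freedom $N\,\mathbb E\langle s,\Phi a\rangle=\mathbb E\operatorname{rank}\Phi_{\operatorname{supp}a}$ (Tibshirani and Taylor, 2012). If $\mathbb E\|r\|^2\le\rho^2$, then $\mathbb E\langle s,\Phi a\rangle\ge1-\rho$, so $\mathbb Ek\ge(1-\rho)N$. The hard threshold needs only $O(N/L)$ active nodes.

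### 4.3 Time-varying stimuli

#### 4.3.1 Threshold control

As in the experiments of Rozell et al., each frame is presented for a fixed time and the code is read at its end. Set

$$\beta=R^{-6},\quad \zeta=R^{-12},\quad \mu=\rho+\delta,\quad \nu=R^2\mu,\quad \sigma_*=\frac{\rho}{1+R^{-2}}.$$

Each frame lasts $T=R^{38}$ time constants. We have not tried to optimize the exponents. A *cycle* consists of $q=\lceil R^{2/3}/B\rceil$ frames, and a *block* consists of $g=\lceil R^{2/3}\rceil$ cycles.

In every frame the threshold sweeps at rate $\zeta^2/512$ toward level $\sigma_*$. Only the starting level differs between frames.

- The first frame of a block is a *key frame*. The network is reset to rest and the sweep starts at level $R^2$.
- The first frame of every other cycle is a *pruning frame*. The level jumps to $R^{30}\nu$.
- In an *ordinary frame*, the level jumps to $\nu$.

There is also a *stopping rule*, checked continuously and after each individual switch. The first time in a frame that $\sigma\le R^2\sigma_*$ and $\|r\|\le(1+\zeta)\sigma_*$, the level is set to $R^2\sigma_*$ for the rest of the frame.

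Ordinary frames recruit nodes at the optimal rate. Pruning frames remove almost all of those nodes before they affect the sparsity to first order. Key frames clear the small excess left by repeated pruning.

#### 4.3.2 Optimal inertia

**Theorem 6.** *There are absolute constants $\rho_0,C>0$ with the following property. Let $\rho\le\rho_0$ and $\rho/R\le\delta\le1/4$, and let $\Phi$ be $K$-rich with $K\ge R^3$. On every $\delta$-video:*

*(i) the error at the end of every frame is at most $\rho$;*

*(ii) at all times, $k\le(1+CR^{-1/3}\log R)\,KR$;*

*(iii) in every block, the average number of recruitments per frame is at most $(1+CR^{-1/3})\,KB$, counting all transient recruitments within frames.*

*If the stopping rule is omitted, the threshold is periodic and independent of the video. Then (i) and (ii) still hold, and (iii) holds with $B$ replaced by $B'=\min\{\delta/\rho,\ B+\frac12\}$.*

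The proof is in Appendix F. The ratio $B'/B$ is at most $2$, and it tends to $1$ as $\delta/\rho\to0$ or $\delta/\rho\to\infty$. Combining Theorem 6 with Proposition 3, Theorem 4 and (6) gives our main conclusion.

**Corollary 7.** *For every $\varepsilon>0$ there is a $\rho_1>0$ such that the following holds for fixed $\rho\le\rho_1$ and $\rho/R\le\delta\le1/4$, in the regime (2).*

*With probability tending to one over a random dictionary, the network of Section 4.3.1 codes every $\delta$-video to error $\rho$. It uses at most $(1+\varepsilon)K_*R$ active nodes and, on average over each block, at most $(1+\varepsilon)K_*B$ recruitments per frame.*

*Conversely, take any dictionary of $M$ atoms and any causal coder with error $\rho$ on all $\delta$-videos. It uses at least $(1-\varepsilon)K_*R$ atoms on some frame. If its sparsity is $o(N)$, it averages at least $(1-\varepsilon)K_*B$ recruitments per frame on some videos of every length.*

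## 5 Conclusions and future work

In highly overcomplete dictionaries and at small error, a single recurrent layer with global threshold control attains the first-order limits on both sparsity and inertia. Every node follows the original LCA equation, and the required frame duration does not depend on the dimension.

The results have clear limits. The video bounds are worst-case over the unit ball and do not use natural image statistics. The recruitment bound is an average, with bursts at key and pruning frames, and the error is guaranteed at the ends of frames. The asymptotics are too slow to predict performance at fourfold overcompleteness, and our proofs need $\beta<1$.

Two questions seem the most natural next steps. What is the exact tradeoff between sparsity and inertia at a fixed error? Can a network generate a suitable threshold schedule internally?

## A Dissipation

**Existence of solutions.** Between switches, (3) is linear. A node that has just switched is not on its new boundary, so the resolution of simultaneous events terminates. All nodes left on a boundary then move strictly inward, so a positive time passes before the next switch.

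Since $|a_m|\le|u_m|$, the potentials grow at most exponentially. Away from threshold jumps and resets, $|u_m|/\lambda$ must cross the gap between $\beta$ and $1$ between two switches of node $m$. Its speed is bounded on bounded intervals, so switches cannot accumulate.

**Proof of Lemma 1.** Between switches, an active node has $\dot a_m=\langle\phi_m,r\rangle$. Hence $\frac{d}{dt}\|r\|^2=-2\|\dot a\|^2$.

Just before a switch of node $m$, put $c=\operatorname{sign}(u_m)\langle\phi_m,r\rangle$. At a recruitment, $\frac d{dt}|u_m|=c-\lambda\ge-\kappa\lambda$. Therefore

$$\Delta\|r\|^2=-2\lambda c+\lambda^2\le-(1-2\kappa)\lambda^2. \tag{7}$$

At a release, $\frac d{dt}|u_m|=c\le-\beta\kappa\lambda\le0$. Therefore

$$\Delta\|r\|^2=2\beta\lambda c+\beta^2\lambda^2\le\beta^2\lambda^2. \tag{8}$$

So $V$ changes by at most $2\kappa-\zeta\le-\zeta/2$ at a recruitment, and by at most $\beta^2-\gamma\le-\zeta$ at a release. Differentiating $\lambda^{-2}$ gives the first inequality in (5). The second follows because $\lambda^2V\ge\|r\|^2$. ∎

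**Convergence during a hold.** Since $V\ge0$, (5) allows only finitely many switches. Let $A$ be the final active set. Its coefficients follow the gradient flow of a least-squares problem, so they converge and $r\to r_A$. Each inactive potential converges to $\langle\phi_m,r_A\rangle$. Thus

$$\|\Phi^\top r_A\|_\infty\le\lambda. \tag{9}$$

## B Arbitrary dictionaries

We prove Theorem 2. The claim about the limit is (9). For the energy bound, take $\gamma=1-\zeta$ with $\zeta\le(1-\beta^2)/2$. By (5), $\|r\|\le\|s\|$ throughout.

Fix $H\ge1$ and divide the descent into windows of length $H$. A bar denotes an average over a window, $\lambda'$ is the threshold at its start, and $D=\int\|\dot a\|^2dt$ over the window. Integrating (3) gives

$$\langle\phi_m,\bar r\rangle=\bar z_m+\Delta u_m/H, \tag{10}$$

where $\Delta u_m$ is the change of $u_m$ across the window.

Let $c$ be the largest reciprocal of a nonzero singular value of any $\Phi_A$, and put $d=\lambda_1^2/(c^2H)$. Call a window *quiet* if it contains no switch and $D\le d$.

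In a window that is not quiet, the dissipation in (5) is at least $\min\{\zeta/2,\,2d/\lambda_0^2\}$. The source term contributes at most $2\kappa H\|s\|^2/\lambda_1^2$. For small $\kappa$, $V$ therefore does not increase across such a window.

In a quiet window with active set $A$, we have $\|r-r_A\|\le c\|\Phi_A^\top r\|=c\|\dot a\|$. Hence $\overline{\|r-r_A\|^2}\le\lambda_1^2/H^2$. By (10), every inactive node satisfies $|\langle\phi_m,r_A\rangle|\le(1+3/H)\lambda'$. Active atoms are orthogonal to $r_A$. It follows that

$$\overline{\|r\|^2}\le f\big((1+3/H)\lambda'\big)^2+\lambda_1^2/H^2 .$$

Now sum (5) over the windows. A final incomplete window contributes $O(\kappa H)$. As $\kappa\to0$ the sum is bounded by a convergent Riemann sum, so at the end of the descent

$$V\le\frac{\|s\|^2}{\lambda_0^2}+2\int_{\lambda_1}^{\lambda_0}\frac{f((1+3/H)x)^2+\lambda_1^2/H^2}{x^3}\,dx+o(1).$$

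The function $f$ is a step function equal to $\|s\|$ on $[\lambda_0,\infty)$. As $H\to\infty$, the first two terms therefore tend to $2\int_{\lambda_1}^\infty f(x)^2x^{-3}dx$.

During the hold $V$ does not increase, and $E\le\lambda_1^2V/(2(1-\zeta))$. Choose $\zeta$ small, then $H$ large, then $\kappa$ small. ∎

## C Random dictionaries

We prove Proposition 3. Put $K=(1+\varepsilon)K_*$ and $\theta=\sqrt{2/K}$, so that $\theta\to0$ and $N\theta^2\to\infty$. Write each atom as a normalized standard Gaussian vector.

For (D1), let $\pi$ be the probability of a cap $\{y:\langle y,x\rangle\ge\theta\}$. The last $N-1$ coordinates of a Gaussian vector have squared norm at most $N$ with probability at least $1/2$. Hence

$$\pi\ge\tfrac12\Pr\Big(\mathcal N(0,1)\ge\theta\sqrt{N/(1-\theta^2)}\Big)=\exp\Big(-\frac{(1+o(1))L}{1+\varepsilon}\Big),$$

and so $M\pi/(NL)\to\infty$.

We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). For a class of sets with growth function $S$ and the empirical measure $P_M$ of $M$ samples from $P$,

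$$\Pr\big(P(F)-P_M(F)>t\sqrt{P(F)}\ \text{ for some }F\big)\le4S(2M)e^{-Mt^2/4}.$$

For half-spaces, $S(2M)\le(2eM/(N+1))^{N+1}=e^{O(NL)}$. Taking $t=\sqrt\pi/2$ shows that, with probability tending to one, every cap contains at least $M\pi/2\ge K$ atoms.

For (D2), an $N\times j$ standard Gaussian matrix has norm above $\sqrt N+\sqrt j+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $j=\lceil K\rceil=o(N)$ and $t=1.9\sqrt N$. There are at most $e^{(1+\varepsilon+o(1))N}$ sets of $j$ columns, so a union bound applies. Since $\log M=o(N)$, all columns have norm $(1+o(1))\sqrt N$ with probability tending to one. Thus $\|\Phi_A\|\le2.9+o(1)$. ∎

## D Lower bounds

We prove Theorem 4. For each set $A$ of at most $k$ atoms, fix an $\alpha$-net of the unit ball of its span, with at most $(3/\alpha)^k$ points. A point of the unit ball within distance $y$ of that span is within $y+\alpha$ of a net point.

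**Part (a).** Fix $c>0$ and put $k=\lfloor cK_*\rfloor$. Then $\binom Mk\le e^{(c+o(1))N}$ and $k=o(N)$. The fraction of the unit ball within $e^{-c-\eta/2}$ of a span of $k$ atoms is at most

$$\binom Mk(3/\alpha)^k\big(e^{-c-\eta/2}+\alpha\big)^N.$$

This tends to zero if $\alpha$ is a small enough constant. Apply this to the finitely many positive multiples $c$ of $\eta/2$ up to $C+\eta$, and round $\|a\|_0/K_*$ up to one of them.

**Part (b).** Fix a small $\alpha\le\rho/2$. Define the *message* at a frame to be the support $A$ of the code, together with a point $c$ of the net for $A$ within $\rho+\alpha$ of the frame. Define the *radius* $\operatorname{rad}U$ of a set to be the radius of the ball with the same outer volume.

We construct sets $U_1,U_2,\dots$ of possible frames. Each point of $U_i$ comes with a $\delta$-video of $i$ frames ending at it, and all these videos produce the same $i$ messages. In particular $x_i=\operatorname{rad}U_i\le\rho+\alpha$.

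*Expanding the set.* Let $W_1$ be the unit ball. Given $U_i$ and its last net point $c$, put $W_{i+1}=U_i+Z$, where $Z$ is chosen as follows.

If $\|c\|\le1/2$, let $Z$ be the open ball of radius $\delta$. Then $W_{i+1}$ lies in the unit ball, because $\frac12+\rho+\alpha+\delta\le1$.

Otherwise put $h=\delta(\delta+3\rho)$ and

$$Z=\{\xi:\ \|\xi\|<\delta,\ \langle\xi,c\rangle<-h\|c\|\}.$$

For $s\in U_i$ and $\xi\in Z$,

$$\|s+\xi\|^2\le1-2h\|c\|+2(\rho+\alpha)\delta+\delta^2\le1 .$$

For every small fixed $b>0$, this cap contains a cylinder of height $b$ and radius $\sqrt{\delta^2-(h+b)^2}$. Since $\sqrt{\delta^2-h^2}=\delta'$, in both cases $\operatorname{rad}Z\ge\delta'-\alpha$ for large $N$.

Because $Z$ is open, $U_i+Z=\overline{U_i}+Z$. The Brunn–Minkowski inequality gives

$$\operatorname{rad}W_{i+1}\ge x_i+\delta'-\alpha. \tag{11}$$

For each point of $W_{i+1}$, choose one predecessor in $U_i$ and extend its video.

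*Selecting a message.* Given the previous support, at most $2^{k_N}\binom Mj(3/\alpha)^{k_N}$ messages involve $j$ recruitments. Give each such message the weight $(\alpha N/M)^j$. The total weight is at most $(6/\alpha)^{k_N}e^{\alpha N}\le e^{2\alpha N}$ for large $N$.

By subadditivity of outer volume, some message, with $j_i$ recruitments, is produced on a subset $U_i\subseteq W_i$ of relative outer volume at least $e^{-2\alpha N}(\alpha N/M)^{j_i}$. Equivalently,

$$\log\frac{\operatorname{rad}W_i}{x_i}\le2\alpha+\frac{j_i\,(L+\log(1/\alpha))}N .$$

By (11), the left sides for $i\le n$ sum to at least

$$\log\frac1{x_n}+\sum_{i<n}\log\Big(1+\frac{\delta'-\alpha}{x_i}\Big)\ge n\log\Big(1+\frac{\delta'-\alpha}{\rho+\alpha}\Big).$$

Every video attached to $U_n$ causes $\sum_ij_i$ recruitments. Choosing $\alpha$ small and then $N$ large proves the bound. ∎

## E Sweeps of dimension-free duration

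The next lemma bounds the average error without waiting for equilibrium. It involves no condition number of $\Phi$.

**Lemma 8.** *Assume (D1). Consider a window of length $H\ge10$ within a sweep. Let it start at threshold $\lambda'$ and level $\sigma'$, contain $J$ switches, and have $D=\int\|\dot a\|^2dt$. Then*

$$\overline{\|r\|^2}\le(1+6/H)\sigma'^2+4\lambda'^2J+5HD.$$

*Proof.* Put $\ell_m=\int|\dot a_m|\,dt$, so that $\sum_m\ell_m^2\le HD$. Always $|z_m|\le\lambda'$. A node that is not active for the whole window satisfies $|u_m|\le Y_m:=\lambda'+\ell_m$ throughout it, since each of its active periods begins or ends at a switch. Every node therefore satisfies $|\Delta u_m|\le2\lambda'+2\ell_m$.

*The mean residual.* At least $K$ nodes have $|\langle\phi_m,\bar r\rangle|\ge\sqrt{2/K}\,\|\bar r\|$. One of them has $\ell_m^2\le HD/K$. Applying (10) to that node gives

$$\|\bar r\|\le(1+2/H)\sigma'+\sqrt{2D/H}.$$

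Using $(x+y)^2\le(1+1/H)x^2+(1+H)y^2$, we get

$$\|\bar r\|^2\le(1+6/H)\sigma'^2+3D. \tag{12}$$

*The fluctuation.* Since $r-\bar r=-\Phi(a-\bar a)$ and $\Phi^\top r=\dot u+z$,

$$\overline{\|r-\bar r\|^2}=\overline{\langle r,r-\bar r\rangle}=-\sum_m\overline{(\dot u_m+z_m)(a_m-\bar a_m)} .$$

A node that is always inactive contributes zero. A node that is always active contributes at most $\ell_m^2/H$.

For a node that switches, use $z_ma_m=0$ and $\dot u_ma_m=\dot a_ma_m$. Its contribution is at most

$$\big|\overline{\dot a_ma_m}\big|+|\bar a_m|\,\big|\Delta u_m/H+\bar z_m\big|\le Y_m\Big(\frac{\ell_m}H+\frac{2Y_m}H+\lambda'\Big)\le2Y_m^2\le4\lambda'^2+4\ell_m^2 .$$

Hence $\overline{\|r-\bar r\|^2}\le4\lambda'^2J+4HD$. Adding (12) finishes the proof. ∎

Define

$$G(x)=\begin{cases}x^2/2,&0\le x\le1,\\ \frac12+\log x,&x\ge1.\end{cases}$$

Note that $G'(x)=\min\{x,1/x\}$ and $G(x)\le x^2/2$.

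**Lemma 9.** *Assume (D1). Let $\zeta\le1/10$, $H=8/\zeta$ and $\kappa=\zeta^2/512=1/(8H^2)$, and let $V$ be as in (4). Let $\omega^2$ be the initial value of $\lambda^2V$, and suppose the sweep starts at a level of at least $\omega$. Then throughout the sweep*

$$V\le(1+\zeta)K\,G(\omega/\sigma). \tag{13}$$

*Over any $j\ge3H^2G(\omega/\sigma)$ consecutive windows of length $H$ in the hold, $\|r\|^2$ averages at most $(1+\zeta)\sigma^2$.*

*Proof.* While $\sigma\ge\omega$, monotonicity of $\lambda^2V$ gives $V\le K\omega^2/(2\sigma^2)=KG(\omega/\sigma)$. In particular $V\le K/2$ when $\sigma=\omega$.

Divide the rest of the descent into windows of length $H$. By Lemma 8, the source term in (5) contributes, in one window, at most

$$\frac{e^{2\kappa H}}{4H}\Big[(1+6/H)\frac K2+4J+\frac{5HD}{\lambda'^2}\Big].$$

The dissipation is at least $4J/H+2D/\lambda'^2$, which absorbs the last two terms. So $V$ increases by at most $e^{2\kappa H}(1+6/H)K\kappa H$, while $\log\sigma$ decreases by $\kappa H$.

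In an incomplete window, $V$ grows by a factor of at most $e^{2\kappa H}$, again because $\lambda^2V$ is monotone. Since $e^{4\kappa H}(1+6/H)\le1+\zeta$, this proves (13) during the descent. During the hold $V$ does not increase.

Over $j$ windows of the hold, (5) and (13) give $\sum(4J/H+2D/\lambda^2)\le1.1\,KG(\omega/\sigma)$. Lemma 8 then bounds the average of $\|r\|^2$ by

$$\sigma^2\Big(1+\frac6H+\frac{5.5\,H\,G(\omega/\sigma)}j\Big)\le(1+\zeta)\sigma^2. \qquad∎$$

**Proof of Theorem 5.** Take $\gamma=1-\zeta$, so that $\omega=\|s\|\le1$. During the hold $\lambda^2=2\rho^2/K$, and $E\le\lambda^2V/(2(1-\zeta))$. Inequality (13) gives the bound on $E$, and $k\le2E/\lambda^2$ gives the bound on $k$. The average error follows from Lemma 9. The limiting error follows from (9) and (D1). ∎

## F Sparsity and inertia for video

We prove Theorem 6. All implied constants are absolute and $R$ is large. Take $\gamma=2\zeta=\beta^2+\zeta$, and restart the counter $p$ after each threshold jump. The assumptions on $\delta$ give $B\ge1/(2R)$, $q\le R^2$ and $\mu\le1$.

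We argue by induction over successive jumps. The hypotheses are that $k\le2RK$ at every jump so far, and that every completed frame ended with error at most $\rho$. Steps 2 and 4 show that they persist.

**Step 1: Jumps.** Consider a jump to level $\sigma$. Let $r^-$ be the residual of the coefficients just before the jump against the input just after it.

The released coefficients have total norm at most $\beta\lambda\sqrt k\le2\beta\sqrt R\,\sigma$. Split their atoms into $\lceil2R\rceil$ groups of size at most $\lceil K\rceil$. By (D2), the matrix of these atoms has norm at most $3\sqrt{\lceil2R\rceil}$. Also $\sqrt{\gamma\lambda^2k}=O(\beta\sqrt R\,\sigma)$. So just after the jump,

$$\omega=\lambda\sqrt V\le\|r^-\|+O(R^{-5}\sigma). \tag{14}$$

At the start of a frame other than a key frame, $\|r^-\|\le\mu$. The initial value of $\omega$ therefore satisfies

$$\omega\le\begin{cases}1&\text{in a key frame},\\ R^{30}\nu&\text{in a pruning frame},\\ (1+O(R^{-3}))\mu&\text{in an ordinary frame}.\end{cases}$$

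In each case Lemma 9 applies, and $G(\omega/\sigma)\le2R$ throughout the sweep. The descent takes $O(R^{25})$ time constants, and the hold required by Lemma 9 takes $O(R^{37})$. Both fit in one frame. From (13), until the stopping rule acts,

$$\frac pK\le G(\omega/\sigma)-\frac{\|r\|^2}{2\sigma^2}+O(R^{-11}). \tag{15}$$

**Step 2: One frame.** By Lemma 9, the stopping rule acts before the frame ends. Write $\log_+x=\max\{\log x,0\}$. Since $G'(x)\le1/x$ and $\sigma\ge\sigma_*$,

$$G(\omega/\sigma)\le\frac{\sigma_*^2}{2\sigma^2}+\log_+(\omega/\sigma_*).$$

If the rule acts when the level first reaches $R^2\sigma_*$, the first term on the right is $O(R^{-4})$. Otherwise $\|r\|\ge\sigma_*$ immediately before the rule acts, and that term cancels in (15). The event that triggers the rule adds at most one recruitment, and $1/K\le R^{-3}$. In either case

$$p/K\le\log_+(\omega/\sigma_*)+O(R^{-3}).$$

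After the stopping jump, (14) gives a new value $\omega\le(1+O(R^{-3}))\sigma_*\le\rho$. For the rest of the frame $\lambda^2V\le\rho^2$. Hence $\|r\|\le\rho$, which proves (i), and only $O(R^{-4})K$ further recruitments occur.

The number of recruitments in a whole frame, divided by $K$, is therefore at most

$$\begin{cases}R+O(1)&\text{in a key frame},\\ B+O(\log R)&\text{in a pruning frame},\\ B+O(R^{-2})&\text{in an ordinary frame}.\end{cases} \tag{16}$$

**Step 3: Pruning.** Within a block, let $t_i$ be the time when the first sweep of cycle $i$ passes level $\nu$. Put $h_i=k(t_i)/K$, and let $\lambda_\nu$ be the threshold at level $\nu$. From $t_i$ to the end of the cycle, the threshold never exceeds $\lambda_\nu$.

This period has length at most $qT\le R^{40}$ and consists of at most $2q$ stretches without jumps. At $t_i$, (13) gives $\lambda^2V=O(R\nu^2)$. At the start of every later stretch, $\lambda^2V\le\nu^2$. By (5), $\int\|\dot a\|^2dt=O(R^2\nu^2)$ over the period. With $\ell_m=\int|\dot a_m|\,dt$ over the same period, Cauchy–Schwarz gives

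$$\sum_m\ell_m^2=O(R^{42}\nu^2)=O(R^{42}K\lambda_\nu^2).$$

A node that is inactive at $t_i$ has $|u_m|\le\lambda_\nu+\ell_m$ at the end of the cycle. To survive the next pruning jump it needs $|u_m|\ge\beta R^{30}\lambda_\nu=R^{24}\lambda_\nu$. At most $O(R^{-6})K\le K$ such nodes survive.

Thus cycle $i+1$ begins with at most $(h_i+1)K$ active nodes. Applying (15) at level $\nu$ gives

$$h_{i+1}\le h_i+O(\log R),\qquad h_1\le G(1/\nu)+1\le R-B+2,$$

where we used $\log(1/\mu)=R-B\ge0$. Consequently

$$h_i\le R-B+O(R^{2/3}\log R)\qquad(i\le g). \tag{17}$$

**Step 4: Totals.** By (16), the ordinary frames of one cycle recruit at most

$$K(q-1)\big(B+O(R^{-2})\big)\le K\big(R^{2/3}+O(1)\big)$$

nodes. Together with (16) and (17), this gives $k/K\le R+O(R^{2/3}\log R)$ at all times. This proves (ii). It also gives $k\le2RK$, which closes the induction.

The number of recruitments in a block is at most

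$$K\big(gqB+R+O(g\log R)\big).$$

Since $gqB\ge gR^{2/3}\ge R^{4/3}$, this proves (iii).

**Step 5: Omitting the stopping rule.** By (7) and (8), $\|r\|^2+\beta^2\lambda^2k$ does not increase during a hold. By Lemma 9, $\|r\|^2\le(1+\zeta)\sigma_*^2$ at some time in the hold. At the end of the frame, therefore,

$$\|r\|^2\le(1+\zeta+4\beta^2R)\sigma_*^2\le\rho^2 .$$

Inequality (15) now holds for the whole frame, and it still gives the first two bounds in (16).

For an ordinary frame, put $y=\delta/\rho$. Let $x\sigma_*$ and $x'\sigma_*$ be the errors at the ends of the previous and current frames. By (14),

$$\omega/\sigma_*\le x+y+O(R^{-2})(1+y).$$

Since $G'\le\min\{1,1/y\}$ on $[y,\infty)$, (15) gives

$$p/K\le G(x+y)-G(x')+O(R^{-2}).$$

Next, $G(x+y)-G(x)\le B'$ for all $x\ge0$. The bound $y$ follows from $G'\le1$. The bound $B+\frac12$ follows from $G(x+y)\le G(1+y)$ when $x\le1$, and from $\log(1+y/x)\le B$ when $x\ge1$. Hence

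$$p/K\le B'+G(x)-G(x')+O(R^{-2}).$$

The $G$ terms telescope, so the ordinary frames of a cycle recruit at most $K((q-1)B'+O(1))$ nodes. Step 3 is unchanged. Because $B\le B'\le2B$, Step 4 applies with $B'$ in place of $B$ in the recruitment counts. ∎
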